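# Conditional Lower Bounds for Sanitized-Loss Sampling in Private Discrete-Time Survival Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyên and Hui proposed to release a discrete-time survival model privately by sampling from a posterior whose loss is bounded by a tanh sanitizer. The method needs almost no regularization, but its privacy proof assumes that this posterior can be sampled. In this work, we bound the cost of doing so. Consider $n$ patients, $p$ covariates, privacy budget $\epsilon$, regularization $\Lambda$ and the proposed sanitizer level $2\log n$, with parameters of regular polynomial growth in $n$. Under the randomized Exponential Time Hypothesis, the logarithm of the optimal sampling time is $\min\{p,n\epsilon,1/\Lambda\}$ up to polylogarithmic factors, whenever this minimum exceeds a fixed power of $\log n$. The lower bound allows total variation error $1/2$. It holds for i.i.d. data from the correctly specified model, with a worst-case covariate distribution. For sufficiently wide priors, we show that sampling stays hard even when the covariates have no effect on survival.

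## 1 Introduction

Survival regression relates a patient's covariates to the time of an event such as death. Because the records are sensitive, one would like to publish the fitted model with differential privacy. Nguyên and Hui [1] gave three ways to do this for discrete-time models. Two extend output and objective perturbation [2], and both need a ridge penalty that biases the estimate. The third, the *Sanitized Loss Mechanism*, bounds each patient's loss and draws one sample from the resulting posterior. It is private however small the penalty is, and it was the most accurate method in their experiments.

The sanitized loss is not convex. The authors state without proof that no efficient exact sampler exists, and they use a Markov chain as an approximate one. The natural improvement would be a fast sampler with a proved error bound. One might expect to find one at least when the model is correct, since such data contain no adversarial outcomes.

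In this paper, we show that this improvement is impossible under standard complexity hypotheses. Put $M=\min\{n\epsilon,1/\Lambda\}$. For sanitizer level $2\log n$ and the regular parameter settings of Section 6, our contributions are the following.

- **Correctly specified data are hard.** Under the randomized Exponential Time Hypothesis (ETH), sampling needs time $\exp(\min\{p,M\}/\mathrm{polylog}\,n)$ on i.i.d. data from the model, for some covariate distribution and true parameter. This holds once $\min\{p,M\}$ exceeds a fixed power of $\log n$. If $M\ge n^{\Omega(1)}$ and $p$ lies between a large constant and a small power of $M$, the bound is $n^{\Omega(p)}$, which matches grid search.
- **Pure noise is hard.** If the prior's standard deviation is large compared with the sanitizer level, hardness persists when the outcomes are i.i.d. rare events, independent of the worst-case covariates.
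- **The exponent is nearly tight.** We give a sampler that uses $n^{O(1+\min\{p,(\log n)/\Lambda\})}$ real arithmetic operations. Together with rejection sampling, it matches the first bound up to polylogarithmic factors in the exponent.

Section 2 reviews earlier work and states the hypotheses. Section 3 describes the model. Section 4 gives the two constructions and Section 5 the sampler. Section 6 derives the running time bounds, and Section 7 concludes.

## 2 Related Work

### 2.1 Private Sampling and Bounded Losses

The mechanism of [1] is an exponential mechanism [3] and a form of one-posterior sampling [4]. For convex Lipschitz losses, such mechanisms can be sampled in polynomial time [5, 6]. A Markov chain inherits approximate privacy from its target if it converges uniformly over data sets [7], and it can leak much more before convergence [8]. We know of no earlier lower bound for the mechanism of [1] that covers all samplers.

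The closest results concern the minimization of bounded classification losses, which is NP-hard [9]. Diakonikolas, Kane and Manurangsi [10] proved that proper agnostic learning of halfspaces with margin $\gamma$ needs time $2^{(1/\gamma)^{2-o(1)}}$ under ETH, with a nearly matching algorithm. Our $1/\Lambda$ plays the role of their $1/\gamma^2$. Those reductions choose the labels adversarially, whereas our outcomes are drawn from the model being fitted.

Talwar [11] showed that sampling can be hard when optimization is easy. Our second construction likewise draws its hardness from volume. Its switch is in the spirit of the phase transition gadgets of Goldberg and Jerrum [12]. Our sampler follows Koehler, Lee and Risteski [13] in enumerating a few bad directions.

### 2.2 Complexity Hypotheses

Let $\mathrm{SAT}(\Delta,\rho)$ be the following task. The input is a satisfiable 3-CNF formula with $\nu$ variables, each occurring at most $\Delta$ times. The goal is to find, with probability at least $1/3$, an assignment that violates fewer than $\rho\nu$ clauses. We use the randomized, bounded-occurrence forms of two hypotheses.

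- **ETH** [14]: for some constants $\Delta,c>0$, $\mathrm{SAT}(\Delta,1/\nu)$ cannot be solved in time $O(2^{c\nu})$.
- **Gap-ETH** [15, 16]: the same holds for $\mathrm{SAT}(\Delta,\rho)$ with some constant $\rho>0$.

By the quasi-linear PCP theorem [17], ETH implies that $\mathrm{SAT}(\Delta,\rho)$ cannot be solved in time $\exp(\nu/\log^k\nu)$, for some constants $\Delta,\rho,k$.

## 3 Discrete-Time Regression Model

### 3.1 The Sanitized Loss Mechanism

A record consists of covariates $x\in\mathbb R^p$ with $\|x\|\le1$, a time $t\in\{1,\dots,q\}$, and an indicator of failure or censoring. The parameter is $f=(\alpha,\beta)\in\mathbb R^{d_0+p}$. The hazard in period $s$ has logit $z_s=\alpha'A_s+\beta'x$, where the spline vectors $A_s$ are bounded and have first entry $1$. With $\ell(z)=\log(1+e^{-z})$, the loss of record $i$ is

$$\ell_i(f)=\ell(\pm z_t)+\sum_{s<t}\ell(-z_s),$$

where the sign is $+$ for a failure and $-$ for censoring.

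The sanitizer is $C(u)=v\tanh(u/v)$. For $u>0$, it satisfies

$$C(0)=0,\qquad 0\le C'\le 1=C'(0),\qquad |C''|\le 2/v,\qquad v-v^2/u\le C(u)\le v. \tag{1}$$

Given a data set $\mathcal D$, Algorithm 3 of [1] outputs a sample from the density $\pi_{\mathcal D}\propto e^{-V}$, where

$$V(f)=\frac{n\epsilon}{2v}\Big[\frac\Lambda2\|f\|^2+\frac1n\sum_{i=1}^nC(\ell_i(f))\Big]=\frac\kappa2\|f\|^2+\frac\epsilon2\sum_{i=1}^n\tanh\frac{\ell_i(f)}v. \tag{2}$$

Here $\Lambda=\sigma/n$ in the notation of [1], and $\kappa=n\epsilon\Lambda/(2v)$ is the precision of the Gaussian prior. The output is $\epsilon$-differentially private. The experiments in [1] use $v=2\log n$ and $\kappa=1/100$.

Our lower bounds apply to a weak notion of sampling.

**Definition 3.1.** An algorithm is a *weak sampler* for a distribution of data sets if the total variation (TV) distance between its output law and the $\beta$-marginal of $\pi_{\mathcal D}$ is at most $1/2$ on average over $\mathcal D$.

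Throughout, $d_0$ is fixed, $\epsilon\le10$, $v\ge1$, and $p,q,v,1/\epsilon,\Lambda,1/\Lambda\le n^{O(1)}$. Constants may depend on these bounds. The first two derivatives of the sum in (2) are then at most $n^{O(1)}$.

Each record contributes between $0$ and $\epsilon/2$ to $V$. Hence $\pi_{\mathcal D}$ is at most $e^{n\epsilon/2}$ times the prior, and $\|f\|\le n^{O(1)}$ except with negligible probability. Rounding the numbers in our constructions to $O(\log n)$ bits therefore changes all the laws involved by $o(1)$ in TV, and we ignore it.

### 3.2 Samples Are Near-Minimizers

We need the usual utility bound for the exponential mechanism.

**Lemma 3.2.** *Let $d=d_0+p$ and $\|f^\circ\|\le n^{O(1)}$. With probability at least $0.99$, a sample $f\sim\pi_{\mathcal D}$ satisfies $V(f)\le V(f^\circ)+O(d\log n)$.*

*Proof.* Let $T=V(f^\circ)+t$ with $1\le t\le n^{O(1)}$. On $\{V\ge T\}$, we have
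$$V=(1-1/T)V+V/T\ge T-1+\kappa\|f\|^2/(2T).$$
The integral of $e^{-V}$ over this set is therefore at most $e^{1-T}(2\pi T/\kappa)^{d/2}$. On a cube of side $n^{-O(1)}$ around $f^\circ$, we have $V\le V(f^\circ)+1$. Thus $\pi_{\mathcal D}(V\ge T)\le e^{2-t}n^{O(d)}$, and we take $t=O(d\log n)$. ∎

## 4 Lower Bound Constructions

In both constructions, every patient is followed for one period, so they apply for every $q$. We write $a=\alpha'A_1$. Unused covariates are set to zero. Their coefficients are then independent Gaussians under $\pi_{\mathcal D}$, and we discard them.

### 4.1 Correctly Specified Data

When the model is correct, no group of patients can be made to contradict the true parameter. Our groups all pull $\beta$ toward it, each creating a downward step in the objective. The ridge penalty supplies an upward slope. We choose the step heights so that the two cancel on a grid, leaving only the number of violated clauses.

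#### 4.1.1 Proposed Construction

**Steps.** Take an instance of $\mathrm{SAT}(\Delta,\rho)$ with $\nu=mb$ variables and $\rho\le1$, and put $N=2^b$. Split the variables into $m$ blocks of $b$ bits, so that an assignment is a point $y\in\{1,\dots,N\}^m$. Let $\mathrm{viol}(y)$ be the number of violated clauses. Set

$$P=4\Delta N^3,\qquad Q=mPN^2,\qquad R=1+N+N^2.$$

For a clause $c$ with literals in blocks $i,j,k$, not necessarily distinct, let $w_c=\mathbf e_i+N\mathbf e_j+N^2\mathbf e_k$. The integer $w_c'y\in[R,NR]$ determines $y_i,y_j,y_k$. So there is a $\{0,1\}$-valued function $g_c$ such that $g_c(w_c'y)$ indicates that $c$ is violated. Let $\lambda=\sum_cw_c$, and note that $\lambda_j\le\Delta bN^2\le P/4$.

A *step* is a triple $(w,\theta,W)$ consisting of a direction, a threshold and a weight. We use the following steps.

| Direction $w$ | Threshold $\theta$ | Weight $W$ |
|---|---|---|
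| $\mathbf e_j$ | $1$ | $P$ |
| $\mathbf e_j$ | $i$, for $i=2,\dots,N$ | $P(2i-1)-\lambda_j$ |
| $w_c$ | $u+\frac12$, for $u=R,\dots,NR-1$ | $1+g_c(u)-g_c(u+1)$ |

There are at most $Q-2$ steps, which we index by $k$. Their weights are nonnegative and sum to at most $2Q$. Each step has $\theta\le N\|w\|_1\le3N^3$. Define

$$H_t(y)=P\|y\|^2+\sum_kW_k\,\mathbf 1[w_k'y<\theta_k+t],\qquad y\in\mathbb R^m.$$

**Control groups.** Two large groups will hold the intercept and one coefficient near prescribed values. Let $F_h(z)=hC(\ell(z))+(1-h)C(\ell(-z))$ be the mean sanitized loss at logit $z$ when a fraction $h$ of a group fails.

**Lemma 4.1.** *There are absolute constants $v_0$ and $c_0\in(0,1]$ such that the following holds for $v\ge v_0$. There are hazards $h_0=1/2$ and $h_1$, with $z^*:=\operatorname{logit}h_1\in[1/2,3/2]$, for which*
$$G_i(z):=F_{h_i}(z)-F_{h_i}(i)\ge c_0\min\{1,(z-i)^2\},\qquad i=0,1.$$

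*Proof.* Put $\operatorname{logit}h_i=i+\log[C'(\ell(-i))/C'(\ell(i))]$, which makes $F_{h_i}'(i)=0$. Let $v\to\infty$. By (1), $\operatorname{logit}h_i\to i$, and $F_{h_i}''\to\ell''>0$ uniformly on $[-10,10]$. This gives the bound on that interval for large $v$. Outside it, $F_{h_i}\ge\frac14C(10)\ge2$, whereas $F_{h_i}(i)\le F_{h_i}(0)\le\log2$. ∎

**The data distribution.** Index the covariates by $0,\dots,m$. Set

$$\eta=\frac{\rho}{20PN^2},\qquad \xi=\sqrt{\frac{c_0}{12}}\cdot\frac{\eta}{12N^3},\qquad s=\frac{\xi}{N}\sqrt{\frac2{m\Lambda}}.$$

With probability $\xi^2W_k/(vQ)$, a patient has covariates
$$x_k=\frac{(-\theta_k/N,\;w_k)}{2\|w_k\|_1}.$$
The remaining probability is divided equally between $x=0$ and $x=(1/(sN),0,\dots,0)$. Each of these receives probability $\pi_0\ge1/4$. All covariates lie in the unit ball once $s\ge1$. Outcomes follow the model with

$$\alpha^*=0,\qquad \beta^*=sN\,(z^*,2,\dots,2).$$

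The control groups then have hazards $h_0$ and $h_1$, and each $x_k$ has true logit at least $sN/4$. Moreover, $\Lambda\|f^*\|^2\le16\xi^2\le1$.

#### 4.1.2 Hardness Guarantee

For $y\in\mathbb R^m$, let $\hat y_j$ be the element of $\{1,\dots,N\}$ nearest to $\lfloor y_j+\eta\rfloor$.

**Lemma 4.2.** *There is a number $K\le Q$ such that:*

1. *$H_\eta(y+\eta\mathbf 1)\le K+\mathrm{viol}(y)+3Q\eta$ for every assignment $y$;*
2. *$H_{-\eta}(y)\ge K+\mathrm{viol}(\hat y)-2Q\eta$ for every $y\in\mathbb R^m$.*

*Proof.* At an assignment $y$, the sums in $H_0$ telescope. The steps of coordinate $j$ contribute $P(N^2-y_j^2)-\lambda_j(N-y_j)$. Those of clause $c$ contribute $NR-w_c'y+g_c(w_c'y)-g_c(NR)$. The quadratic and linear terms cancel, so
$$H_0(y)=K+\mathrm{viol}(y),\qquad K=Q-\sum_cg_c(NR).$$
In passing from $H_0(y)$ to $H_\eta(y+\eta\mathbf 1)$, no indicator increases, and the quadratic term grows by at most $3PNm\eta$. This proves part 1.

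For part 2, we compare $H_{-\eta}(y)$ with $H_0(\hat y)$. First consider $Py_j^2$ together with the steps in direction $\mathbf e_j$.

**Case 1:** $y_j<1-\eta$. Then $\hat y_j=1$, and the step of weight $P$ is active at $y$ but not at $\hat y$. The contribution at $y$ is at least that at $\hat y$.

**Case 2:** $\hat y_j-\eta\le y_j<\hat y_j$. The same steps are active at both points. The contribution at $y$ is smaller by at most $2PN\eta$.

**Case 3:** $y_j\ge\hat y_j$. The same steps are active at both points. The contribution at $y$ is larger by at least $2P(y_j-\hat y_j)$.

Next consider a clause $c$, and let $\tau=w_c'(y-\hat y)$. A step that is active at $\hat y$ but not at $y$ has a half-integer threshold in $(w_c'\hat y,\;w_c'\hat y+\tau+\eta]$. Since $\eta\le1/4$, there is no such step if $\tau<1/4$, and otherwise there are at most $\tau+3/4\le4\tau$. Each has weight at most $2$. The clause steps therefore lose at most
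$$8\sum_j\lambda_j(y_j-\hat y_j)_+\le2P\sum_j(y_j-\hat y_j)_+,$$
which is covered by the gain in Case 3. Case 2 costs at most $2PNm\eta\le 2Q\eta$ in total. ∎

**Theorem 4.3.** *For each $\Delta$ there is a constant $c_1$ with the following property. Suppose that $v\ge v_0$ and*
$$m\,v^2\,(2^b/\rho)^{c_1}\log n\le M=\min\{n\epsilon,1/\Lambda\}. \tag{3}$$
*Then $\mathrm{SAT}(\Delta,\rho)$ on $mb$ variables can be solved in time $n^{O(1)}$ with one call to a weak sampler. The sampler's input consists of $n$ i.i.d. records from a correctly specified model with $\|f^*\|^2\le1/\Lambda$.*

*Proof.* Write $\omega=\beta_0/(sN)$ and $y=(\beta_1,\dots,\beta_m)/s$. We draw the data, call the sampler and return $\hat y$. It suffices to show that an exact sample succeeds with probability $0.98$, since a weak sampler then succeeds with probability $0.48$.

Both $\eta$ and $\xi$ are at least $(\rho/N)^{O(1)}$. By taking $c_1$ large, we can therefore use (3) to make each of
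$$\frac sv,\qquad \frac{n}{v^2Q},\qquad \frac{n\epsilon}{vm\log n} \tag{4}$$
exceed any fixed power of $N/\rho$.

*The population objective.* The logit of $x_k$ under $f$ is
$$z_k=a+\frac{s\,(w_k'y-\omega\theta_k)}{2\|w_k\|_1}.$$
Consider the idealized law of a record in which every patient with covariates $x_k$ fails. Under this law, the bracket in (2) equals, up to an additive constant,
$$J(f)=\pi_0\,[G_0(a)+G_1(a+\omega)]+\frac\Lambda2\|\alpha\|^2+\frac{\xi^2}{Q}E(f),$$
where
$$E(f)=PN^2\omega^2+P\|y\|^2+\sum_kW_k\frac{C(\ell(z_k))}v.$$

The true and idealized laws are within $e^{-s/4}$ in TV. A record takes at most $2Q$ values, so the empirical law has expected TV distance at most $\sqrt{Q/n}$ from the true law. Since $0\le C\le v$, with probability $0.99$ the bracket in (2) is uniformly within $v(100\sqrt{Q/n}+e^{-s/4})$ of $J$ plus the constant.

*A good point.* Let $f^\circ$ have $\alpha=0$, $\omega=1$ and $y=y^\circ+\eta\mathbf 1$, where $y^\circ$ is a satisfying assignment. If step $k$ is inactive in $H_\eta(y)$, then $z_k\ge s\eta/(6N^2)\ge1/\eta$, so $C(\ell(z_k))/v\le\eta$. Lemma 4.2 gives
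$$E(f^\circ)\le PN^2+K+5Q\eta,\qquad J(f^\circ)=\frac{\xi^2}QE(f^\circ). \tag{5}$$
By Lemma 3.2 and (4), with probability at least $0.98$ the sample $f$ satisfies
$$J(f)\le J(f^\circ)+\xi^2\eta\le3\xi^2. \tag{6}$$

*Decoding.* All terms of $J$ are nonnegative. By (6) and Lemma 4.1, both $|a|$ and $|a+\omega-1|$ are at most $\eta/(12N^3)$. Hence $\omega^2\ge1-\eta$ and $|\omega-1|\theta_k\le\eta/2$ for every $k$.

If step $k$ is active in $H_{-\eta}(y)$, it follows that $z_k\le1-s\eta/(12N^2)\le-v/\eta$. By (1), $C(\ell(z_k))/v\ge1-\eta$. Lemma 4.2 now gives
$$E(f)\ge PN^2+H_{-\eta}(y)-3Q\eta\ge PN^2+K+\mathrm{viol}(\hat y)-5Q\eta.$$
On the other hand, (6) gives $E(f)\le E(f^\circ)+Q\eta$. With (5), we obtain $\mathrm{viol}(\hat y)\le11Q\eta<\rho m\le\rho\nu$. ∎

The proof uses only the properties in (1). It therefore applies to every efficiently computable sanitizer that has them, such as $v(1-e^{-u/v})$ and $uv/(u+v)$.

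### 4.2 Covariates with No Effect

The first construction uses the pull of the prior against a nonzero $\beta^*$. We now take $\beta^*=0$, so that the prior is centered on the true effects. The input is a graph. Each vertex owns a block of coefficients that is either collapsed near zero or spread out, and adjacent blocks lose volume when both are spread out. The spread-out blocks of a sample then reveal a large independent set.

#### 4.2.1 Proposed Construction

Let $\mathcal G$ denote standard Gaussian measure. We first build a switch with the two states.

**Lemma 4.4.** *Fix $\mu>0$ and unit vectors $u_1,\dots,u_{2D}\in\mathbb R^D$, any $D$ of which are linearly independent. There is $c_2>0$ such that, with $r=c_2e^{-2w}$, the function*
$$\Psi(y)=\prod_{k=1}^{2D}\exp\Big(w-w\tanh\frac{|u_k'y|}{wr}\Big)\ge1$$
*satisfies, for every $\zeta>0$ and as $w\to\infty$,*
$$\int_{\|y\|_\infty\le\zeta}(\Psi-1)\,d\mathcal G\to\mu,\qquad \int_{\|y\|_\infty>\zeta}(\Psi-1)\,d\mathcal G\to0.$$

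*Proof.* Let $\psi(z)=e^{-w\tanh(|z|/w)}-e^{-w}\in[0,1]$, so that the $k$th factor is $1+e^w\psi(u_k'y/r)$. Pointwise, $\psi(z)\to e^{-|z|}$. For $|z|\le w$, we have $\psi(z)\le e^{-|z|/2}$. For $|z|>w$, we have
$$\psi(z)\le2we^{-w/2}e^{-2|z|/w}\le w^3e^{-w/2}/z^2.$$
Thus $\psi(z)=O(1/(1+z^2))$, uniformly in $w\ge1$.

Expand the product, and consider a term with $t$ factors $e^w\psi$, where $1\le t<2D$. Any $t'=\min\{t,D\}$ of the forms $u_k'y$ have a bounded joint density. The integral of this term is therefore $O(e^{wt}r^{t'})=O(e^{-w})$.

For the term with $t=2D$, substitute $y=rz$. By dominated convergence, its mass concentrates at the origin and tends to
$$c_2^D(2\pi)^{-D/2}\int e^{-\sum_k|u_k'z|}\,dz.$$
Choose $c_2$ to make this equal to $\mu$. ∎

**Constants.** Let $G$ be a graph with $m$ vertices, maximum degree $\Delta$ and independence number $\mathrm{ind}(G)$. Fix $\rho>0$. Put
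$$b_1=\mathcal G([-1,1]),\qquad b_2=\mathcal G\{(y,y'):|y|+|y'|\le1\}<b_1^2.$$
We choose the following constants in order.

1. Take $\lambda$ with $64e^4\lambda^{-\rho}\le0.01$.
2. Take an integer $D'$ with $(b_2/b_1^2)^{D'}\le1/\lambda$. Set $D=\Delta D'$, $B=b_1^D$ and $\mu=B/\lambda$.
3. Take $\zeta\in(0,1/3]$ with $\mathcal G([-\zeta,\zeta]^D)\le\mu/2$ and $\mathcal G([-1+2\zeta,1-2\zeta]^D)\ge B/2$.
4. By Lemma 4.4, take $w_0$ such that every $w\ge w_0$ satisfies
$$\frac\mu2\le\int_{\|y\|_\infty\le\zeta}\Psi\,d\mathcal G\le2\mu,\qquad \int_{\|y\|_\infty>\zeta}(\Psi-1)\,d\mathcal G\le B\lambda^{-\Delta}. \tag{7}$$

Fix $w\in[w_0,w_0+5]$ to be a multiple of $\epsilon/2$.

**Patients.** Write $\sqrt\kappa\,\beta=(y_1,\dots,y_m)$ with $y_j\in\mathbb R^D$, so that $y$ is standard Gaussian under the prior. For each edge $ij$, match $D'$ coordinates of $y_i$ with $D'$ coordinates of $y_j$, using no coordinate twice. A *wall form* is a single coordinate, or the sum or difference of two matched coordinates. There are at most $2mD$ wall forms.

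Let $L=2\log v$. The data set has three kinds of patients.

- **Switch patients:** for each $j$, each $k$ and each sign, $2w/\epsilon$ patients with $\beta'x=\pm v\,u_k'y_j/(wr)$.
- **Wall patients:** for each wall form $Y$ and each sign, $\lceil2v/\epsilon\rceil$ patients with $\beta'x=\pm LY$.
- **Controls:** all remaining patients, with $x=0$.

The first two kinds comprise $O(mv/\epsilon)$ patients, each with $\|x\|=O(v\sqrt\kappa)$. Every patient fails independently with probability $1/(1+v^2)$. This is the model with $\alpha^*=(-L,0,\dots,0)$ and $\beta^*=0$.

#### 4.2.2 Hardness Guarantee

**Theorem 4.5.** *For all $\Delta$ and $\rho>0$, there are constants $v_1,c>0$ with the following property. Suppose that*
$$v\ge v_1,\qquad \kappa\le c/v^2,\qquad m\le cp,\qquad (m+\log n)\,v^4\le c\,n\epsilon.$$
*Then one call to a weak sampler for the data above, and $n^{O(1)}$ further time, give an independent set of size at least $\mathrm{ind}(G)-\rho m$ with probability at least $1/3$.*

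*Proof.* For small $c$, the covariates lie in the unit ball of $\mathbb R^p$, and at least $n/2$ patients are controls. We take $v_1$ large throughout. With probability $0.98$, the outcomes have two properties.

- The fraction $h$ of controls who fail lies in $[1/(2v^2),2/v^2]$. This follows from Chebyshev's inequality.
- Treating all switch and wall patients as censored changes $V$ by at most $m$, uniformly in $f$. Indeed, each failure changes $V$ by at most $\epsilon/2$, so the expected total is $O(m/v)$.

We fix such outcomes and analyze an exact sample.

*The intercept.* If $|a+L|\le1$, the controls have mean sanitized loss
$$F_h(a)\le h(L+2)+e^{1-L}\le h(L+8).$$
If $a<-L-\sqrt L$, then $F_h(a)\ge hC(L+\sqrt L)\ge h(L+\sqrt L-1)$. If $a>-L+\sqrt L$, then $F_h(a)\ge\frac12C(\ell(L-\sqrt L))\ge he^{\sqrt L}/16$. In both cases, $F_h(a)\ge h(L+10)$.

The other patients contribute between $0$ and $O(mv)$ to $V$. The prior gives the event $|a+L|\le1$ probability $\Omega(\sqrt\kappa)\ge n^{-O(1)}$. Therefore
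$$\pi_{\mathcal D}\big(|a+L|>\sqrt L\big)\le n^{O(1)}\exp\Big(O(mv)-\frac{n\epsilon}{4v^3}\Big)\le0.01.$$
From now on we condition on $\alpha$, with $|a+L|\le\sqrt L$. All estimates are uniform in such $\alpha$.

*The conditional density.* The censored patients of a wall form $Y$ contribute to $e^{-V}$ the factor
$$\chi(Y)=\exp\Big(-\bar v\sum_\pm\tanh\frac{\ell(-a\mp LY)}v\Big)\le1,\qquad \bar v=\frac\epsilon2\Big\lceil\frac{2v}\epsilon\Big\rceil\in[v,v+5].$$
As $v\to\infty$, we have $\chi\to1$ uniformly on compact subsets of $(-1,1)$, and $\chi(Y)\to0$ for $|Y|>1$.

For the switch patients, we use $|\ell(-a-z)-z_+|\le|a|+1=o(v)$. Those of vertex $j$ thus contribute $e^{-2Dw}\Psi(y_j)$, up to a factor $e^{\pm1}$. Consequently, the density of $y$ with respect to $\mathcal G$ is proportional, up to a factor $e^{\pm2m}$, to
$$\Theta(y)=\prod_j\Psi(y_j)\prod_Y\chi(Y).$$

*A lower bound on the total mass.* Let $I$ be a maximum independent set. Restrict to $\|y_j\|_\infty\le1-2\zeta$ for $j\in I$, and to $\|y_j\|_\infty\le\zeta$ for $j\notin I$. Every wall form then has $|Y|\le1-\zeta$, so $\prod_Y\chi(Y)\ge2^{-m}$. Using $\Psi\ge1$ on $I$ and (7) elsewhere,
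$$\int\Theta\,d\mathcal G\ge2^{-m}(B/2)^{|I|}(\mu/2)^{m-|I|}=4^{-m}\mu^m\lambda^{\mathrm{ind}(G)}. \tag{8}$$

*An upper bound for each pattern.* Let $S(y)=\{j:\|y_j\|_\infty>\zeta\}$, and let $e(S)$ be the number of edges inside $S$. Fix $S$. For $j\in S$, write $\Psi=1+(\Psi-1)$ and expand. In a given term, let $T\subseteq S$ be the set of vertices that take the summand $1$. Drop every wall factor that involves a vertex outside $T$.

The integral over the blocks of $T$, extended to all of their space, factors into single coordinates and matched pairs. By dominated convergence, these factors tend to $b_1$ and $b_2$ respectively as $v\to\infty$. That integral is therefore at most $2^mB^{|T|}\lambda^{-e(T)}$. The other blocks are bounded by (7). Since $e(S)\le e(T)+\Delta|S\setminus T|$,
$$\begin{aligned}\int_{S(y)=S}\Theta\,d\mathcal G&\le\sum_{T\subseteq S}(2\mu)^{m-|S|}(B\lambda^{-\Delta})^{|S\setminus T|}\,2^mB^{|T|}\lambda^{-e(T)}\\&\le8^m\mu^m\lambda^{|S|-e(S)}.\end{aligned} \tag{9}$$

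*Decoding.* Combining (8) and (9), and summing over at most $2^m$ sets,
$$\Pr\big[\,|S|-e(S)<\mathrm{ind}(G)-\rho m\,\big]\le(64e^4\lambda^{-\rho})^m\le0.01.$$
Deleting one endpoint of each edge inside $S$ leaves an independent set of size at least $|S|-e(S)$. An exact sample thus succeeds with probability at least $0.96$, and a weak sampler with probability at least $0.46$. ∎

## 5 Proposed Sampling Approach

The objective fails to be convex only along $\alpha$ and along directions in which the covariates have a large second moment. Algorithm 1 enumerates these directions and treats the rest as a log-concave problem.

We use the following consequence of Lovász and Vempala [18]. Let $g$ on $\mathbb R^d$ satisfy $\mu I\preceq\nabla^2g\preceq LI$, with its minimizer located by gradient descent. Then one can sample from $e^{-g}$ within TV distance $\delta$, and estimate $\int e^{-g}$ within a factor $1\pm\delta$ with probability $1-\delta'$, at cost polynomial in $d$, $L/\mu$, $1/\delta$ and $\log(1/\delta')$. In this section, cost counts real arithmetic operations and evaluations of elementary functions.

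**Algorithm 1: Spectral Grid Sampler**

1. Let $\mathcal E$ be the span of the eigenvectors of $\Sigma=\sum_ix_ix_i'$ with eigenvalue above $\kappa/\epsilon$.
2. Write $f=(u,z)$, where $u\in\mathbb R^r$ consists of $\alpha$ and the projection of $\beta$ on $\mathcal E$, and $z\in\mathcal E^\perp$.
3. Divide the box $\|u\|_\infty\le(n/\delta)^{c}$ into equal cubes of side about $(\delta/n)^{c'}$, for large constants $c\ll c'$.
4. For each cube center $\bar u$, estimate $\int e^{-V(\bar u,z)}dz$.
5. Choose a cube with probability proportional to its estimate. Draw $u$ uniformly from it, draw $z$ from $e^{-V(\bar u,\cdot)}$, and output $(u,z)$.

**Theorem 5.1.** *For every data set and every $\delta\in(0,1/2]$, Algorithm 1 samples $\pi_{\mathcal D}$ within TV distance $\delta$ at cost $(n/\delta)^{O(1+\min\{p,v/\Lambda\})}$. An exact sample can also be drawn at expected cost $e^{n\epsilon/2}n^{O(1)}$.*

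*Proof.* Since $\operatorname{tr}\Sigma\le n$, we have $\dim\mathcal E\le n\epsilon/\kappa=2v/\Lambda$. Hence $r\le d_0+\min\{p,2v/\Lambda\}$.

Let $h$ be a direction in the $\beta$-coordinates. Because $|\ell'|\le\ell$, we have $|\partial_h\ell_i|\le\ell_i\,|x_i'h|$. Put $t=\ell_i/v$. As $\ell_i$ is convex and $\cosh t\ge\sqrt2\,t$,
$$\partial_h^2\tanh(\ell_i/v)\ge-\frac{2t^2\tanh t}{\cosh^2t}(x_i'h)^2\ge-(x_i'h)^2.$$
For $h\in\mathcal E^\perp$, this gives
$$\partial_h^2V\ge\kappa\|h\|^2-\tfrac\epsilon2\,h'\Sigma h\ge\tfrac\kappa2\|h\|^2.$$
So $V(\bar u,\cdot)$ is strongly convex with condition number $n^{O(1)}$. There are $(n/\delta)^{O(r)}$ cubes. We run Lines 4 and 5 with accuracy $\delta/10$ and total failure probability $\delta/10$, which fits within the stated cost.

Since $\pi_{\mathcal D}$ is at most $e^{n\epsilon/2}$ times the prior, the box misses mass at most $\delta/10$ for large $c$. Inside the box, $\|\nabla_uV\|\le(n/\delta)^{O(1)}$ uniformly in $z$. For large $c'$, replacing $u$ by its cube center therefore changes $V$ by at most $\delta/10$. These errors sum to at most $\delta$ in TV.

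For the exact sampler, repeatedly draw $f$ from the prior and accept it with probability $\exp(-\frac\epsilon2\sum_i\tanh(\ell_i(f)/v))\ge e^{-n\epsilon/2}$. ∎

The error bound holds for all data sets, so Algorithm 1 is $(\epsilon,(1+e^\epsilon)\delta)$-differentially private.

## 6 Trade-off between Regularization and Running Time

Call a setting *regular* if $v=2\log n$ and each of $p,\epsilon,\Lambda$ is an efficiently computable function of the form $\Theta(n^a\log^{a'}n)$ for real $a,a'$. Constants are allowed, and the choice $\kappa=1/100$ of [1] is included.

**Corollary 6.1.** *Fix a regular setting.*

1. *Under ETH, there is a constant $k$ such that, if $\min\{p,M\}\ge\log^{2k}n$, no weak sampler for all correctly specified i.i.d. data runs in time $\exp(\min\{p,M\}/\log^kn)$. In that range, cost $\exp(O(\min\{p,M\}\log^2n))$ suffices for all data sets.*
2. *Suppose $M\ge n^\gamma$ for a constant $\gamma\in(0,1)$. There are constants $c,p_0>0$ such that no weak sampler for all correctly specified i.i.d. data runs in time $O(n^{cp})$. This holds for $p_0\le p\le M^{1-\gamma}$ under Gap-ETH, and for $p_0\le p\le M^c$ under ETH. Cost $n^{O(p)}$ suffices for all data sets.*
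3. *Suppose $\kappa v^2\to0$ and $m_*:=\min\{p,n\epsilon/\log^4n\}=\omega(\log n)$. Under Gap-ETH, no weak sampler for all covariate designs with $\beta^*=0$ runs in time $\exp(o(m_*))$.*

*Proof.* The upper bounds follow from Theorem 5.1. For each lower bound, take the smallest $n$ for which the given formula fits, padding it with unused variables. By regularity, this increases $\nu$ by at most a constant factor.

For part 1, apply Theorem 4.3 with $b=1$, constant $\rho$ and $m=\Theta(\min\{p,M/\log^3n\})$. Then use the PCP consequence of ETH from Section 2.2.

For part 2, take $m=p-1$ and $b=\lfloor\gamma\log_2M/(2c_1)\rfloor$, so that $\nu=\Theta(p\log n)$. Condition (3) holds for constant $\rho$ when $p\le M^{1-\gamma}$. It holds for $\rho=1/\nu$ when $p\le M^{1/(4c_1+4)}$.

For part 3, form the usual graph with a triangle for each clause and an edge between each pair of contradictory literals. It has bounded degree and $O(\nu)$ vertices. An independent set that misses $t$ triangles gives an assignment violating at most $t$ clauses. Apply Theorem 4.5 with $m=\Theta(m_*)$ and a small enough constant $\rho$.

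In each part, the stated conditions ensure that the $n^{O(1)}$ cost of the reduction is below the bound in the hypothesis. ∎

With the parameters of [1], we have $1/\Lambda=25n\epsilon/\log n$. The better of grid search and rejection from the prior is then optimal, up to polylogarithmic factors in the exponent.

The corollary also limits the purpose of the mechanism. Objective perturbation in [1] needs only $\Lambda=O(q/(n\epsilon))$ and runs in polynomial time. In a regular setting with $p$ and $n\epsilon$ at least $n^{\Omega(1)}$, ETH implies that the sanitized posterior can be sampled in polynomial time only if $\Lambda\ge1/\mathrm{polylog}\,n$. For fixed $q$, this is polynomially more regularization than the mechanism was designed to avoid.

## 7 Conclusion

In regular settings and under ETH, we determined the exponent of the time needed to sample the Sanitized Loss Mechanism, up to polylogarithmic factors. Correct specification of the model does not remove the difficulty. With a wide prior, neither does the absence of any covariate effect.

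The lower bounds use worst-case covariates in growing or large fixed dimension. They say nothing about the four data sets of [1], which have at most eight covariates. They also do not exclude efficient private algorithms with other output distributions. Two questions remain open: whether the polylogarithmic gap can be closed, and whether the case $\beta^*=0$ is tractable when the prior variance is constant.

## References

[1] T. T. Nguyên and S. C. Hui. Differentially private regression for discrete-time survival analysis. CIKM, 2017.

[2] K. Chaudhuri, C. Monteleoni and A. D. Sarwate. Differentially private empirical risk minimization. JMLR, 2011.

[3] F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[4] Y.-X. Wang, S. E. Fienberg and A. Smola. Privacy for free: posterior sampling and stochastic gradient Monte Carlo. ICML, 2015.

[5] R. Bassily, A. Smith and A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS, 2014.

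[6] S. Gopi, Y. T. Lee and D. Liu. Private convex optimization via exponential mechanism. COLT, 2022.

[7] A. Bertazzi, T. Johnston, G. O. Roberts and A. Durmus. Differential privacy guarantees of Markov chain Monte Carlo algorithms. ICML, 2025.

[8] G. Heller and E. Fetaya. Can stochastic gradient Langevin dynamics provide differential privacy for deep learning? arXiv:2110.05057.

[9] K.-U. Höffgen, H. U. Simon and K. S. Van Horn. Robust trainability of single neurons. JCSS, 1995.

[10] I. Diakonikolas, D. M. Kane and P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. NeurIPS, 2019.

[11] K. Talwar. Computational separations between sampling and optimization. NeurIPS, 2019.

[12] L. A. Goldberg and M. Jerrum. Approximating the partition function of the ferromagnetic Potts model. JACM, 2012.

[13] F. Koehler, H. Lee and A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. COLT, 2022.

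[14] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? JCSS, 2001.

[15] I. Dinur. Mildly exponential reduction from gap-3SAT to polynomial-gap label-cover. ECCC, 2016.

[16] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. ICALP, 2017.

[17] I. Dinur. The PCP theorem by gap amplification. JACM, 2007.

[18] L. Lovász and S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. FOCS, 2006.
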